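# A one-inequality proof of local superlinear convergence for modified rank-two quasi-Newton updates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guo, Wu, Ruan and Qiu recently studied symmetric rank-two quasi-Newton updates built on a secant equation with exponential coefficients. Their main theorem states that the unit-step iteration converges locally and Q-superlinearly, provided that the Hessian is nonsingular and Hölder continuous at the stationary point and the parameter vector of the update satisfies a scaling condition. We give a short, self-contained proof, which treats the direct and inverse updates together. A single one-step inequality keeps the iterates near the solution and shows that the quotients of consecutive errors are square-summable. The only properties of the objective that we use are the Taylor expansions of its value and gradient at the solution.

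**Keywords:** quasi-Newton method; modified secant equation; rank-two update; Lyapunov function; superlinear convergence

**Mathematics Subject Classification:** 49M15, 65K05, 90C53

## 1. Introduction

We consider the problem of finding a stationary point $x^*$ of a function $f$ of $N$ real variables,
$$g(x):=\nabla f(x)=0. \tag{1.1}$$
A nonlinear system $F(x)=0$ leads to this problem through $f=\frac12\|F\|^2$. A quasi-Newton method with unit steps takes the form
$$x^{k+1}=x^k+s^k,\qquad s^k=-H^kg(x^k),\qquad H^k=(B^k)^{-1}, \tag{1.2}$$
where the symmetric matrix $B^k$ stands in for the Hessian. Classical updates impose $B^{k+1}s^k=y^k$, with $y^k=g(x^{k+1})-g(x^k)$. Zhang, Deng and Chen [2] correct $y^k$ by means of function values, and Yabe et al. [3] analyze further updates of that kind. Zhang et al. [1] obtain another correction from exponential interpolation. Their main result is the local Q-superlinear convergence of the resulting $B$-update [1, Theorem 2]. Its counterpart for the $H$-update [1, Theorem 3] is stated with the proof omitted.

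The argument in [1] follows Broyden, Dennis and Moré [4] and quotes their main estimates. It first bounds the deterioration of the matrices and deduces linear convergence. It then returns to the matrix estimate and, after a case distinction, proves that $(B^k-\nabla^2f(x^*))s^k=o(\|s^k\|)$. Finally, it converts this condition of Dennis and Moré [5] into superlinear convergence.

Several other analyses are close to ours. Broyden [6] obtains a superlinear error bound for his rank-one method on linear systems, and Griewank [7] surveys the Frobenius norm arguments that grew from it. Martínez [8] develops a general local theory of least-change updates. Jin and Mokhtari [9] derive explicit rates for DFP and BFGS from the Frobenius norm, and Lin et al. [10] do so for Broyden's two rank-one methods. Both papers establish linear convergence first and superlinear convergence in a second pass. The trace and log-determinant potential of Byrd and Nocedal [11], used recently by Rodomanov and Nesterov [12] and An [13], requires positive definite matrices. The theorem of [1], by contrast, allows an indefinite Hessian and a general parameter vector.

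Our proof needs only one pass. Let $W^k$ be the matrix being updated, let $W^*$ be its target, and put $r_k=\|x^k-x^*\|$. Under the hypotheses of [1], which are restated in Theorem 2, we show that near $(x^*,W^*)$
$$\|W^{k+1}-W^*\|_M^2+c\Big(\frac{r_{k+1}}{r_k}\Big)^2\le\|W^k-W^*\|_M^2+Lr_k^{\,p}, \tag{1.3}$$
where $c,L,p>0$ and $\|\cdot\|_M$ is a weighted Frobenius norm. If the right side is small, the second term on the left forces the error to contract. The contraction absorbs the last term, and the inequality then telescopes. No earlier convergence result is invoked.

Section 2 recalls the secant equation, and Section 3 gives the one property of its coefficients that we need, together with the algorithm. Section 4 contains the convergence proof. Section 5 covers particular updates and the Wolfe line search, and Section 6 concludes.

## 2. The modified secant equation

Vector norms are Euclidean throughout. Write $f^k=f(x^k)$, $g^k=g(x^k)$ and $h=\|s^k\|$. The secant equation of [1] is
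$$B^{k+1}s^k=y^k+\gamma\frac{s^k}{h^2},\qquad \gamma=\mathcal A\,(g^{k+1})^Ts^k+\mathcal B\,(g^k)^Ts^k+\mathcal C\,(f^{k+1}-f^k), \tag{2.1}$$
where, with $\Delta=2he^h-e^{2h}+1$,
$$\begin{aligned}
\mathcal A&=\frac{(1-3h)e^{3h}+(4h^2+2h-1)e^{2h}+(-2h^2+h-1)e^h+1}{(e^h-1)\Delta},\\
\mathcal B&=\frac{(-2h^2+3h-1)e^{3h}+(1-2h)e^{2h}+(1-h)e^h-1}{(e^h-1)\Delta},\\
\mathcal C&=\frac{2h^2(e^{2h}-e^h)}{\Delta}.
\end{aligned}$$
For a fixed $\epsilon>0$, the algorithm uses the safeguarded vector
$$\hat y^k=y^k+\hat\gamma\frac{s^k}{h^2},\qquad 
\hat\gamma=\begin{cases}\gamma,&\text{if }(y^k)^Ts^k+\gamma\ge\epsilon h^2,\\0,&\text{otherwise.}\end{cases} \tag{2.2}$$

## 3. Coefficients and algorithm

**Lemma 1.** *As $h\to0$, we have $\mathcal A=3+O(h)$, $\mathcal B=3+O(h)$ and $\mathcal C=-6+O(h)$.*

*Proof.* We have $\Delta=-2e^h(\sinh h-h)=-h^3/3+O(h^4)$, which gives the claim for $\mathcal C$. The numerators of $\mathcal A$ and $\mathcal B$ vanish at $0$. For $n\ge1$, their $n$th derivatives at $0$ are, respectively,
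$$(n-1)\big[(n+1)2^n-3^n-2n+1\big],\qquad (n-1)\big[(9-2n)3^{n-2}-2^n-1\big].$$
Both expressions take the values $0,0,0,-24$ for $n=1,2,3,4$. Hence both numerators are $-h^4+O(h^5)$, while the common denominator is $-h^4/3+O(h^5)$. □

**Remark 1.** The limits $3,3,-6$ are the coefficients of the correction in [2].

The two updates of [1] are the same formula applied to different data:

| | $W^k$ | $W^*$ | $a^k$ | $b^k$ |
|---|---|---|---|---|
| $B$-update | $B^k$ | $A$ | $s^k$ | $\hat y^k$ |
| $H$-update | $H^k$ | $A^{-1}$ | $\hat y^k$ | $s^k$ |

Here $A$ is the Hessian at $x^*$, or more generally the matrix in (4.2) below.

**Algorithm 1.** Choose $x^0$ and a symmetric nonsingular matrix $W^0$, and set $k=0$.

**Step 1.** Stop if $g^k=0$.

**Step 2.** Obtain $s^k$ and $x^{k+1}$ from (1.2), and $\hat y^k$ from (2.2).

**Step 3.** Choose a parameter vector $u^k$, put $d^k=b^k-W^ka^k$, and set
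$$W^{k+1}=W^k+\frac{d^k(u^k)^T+u^k(d^k)^T}{(u^k)^Ta^k}-\frac{(a^k)^Td^k}{((u^k)^Ta^k)^2}\,u^k(u^k)^T. \tag{3.1}$$

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark 2.** Formula (3.1) preserves symmetry. It covers (3.14) and (3.15) of [1], where the parameter vector of the $H$-update is called $v^k$. The algorithm in [1] also includes a strong Wolfe search, but its convergence theorems concern unit steps. We return to the line search in Section 5.

## 4. Local convergence analysis

Put $\xi=x-x^*$ and $r=\|\xi\|$. The next lemma starts from the standing hypotheses of [1].

**Lemma 2.** *Let $f$ be twice differentiable on an open convex set $D$ containing $x^*$, with $\nabla f(x^*)=0$ and $A=\nabla^2f(x^*)$ nonsingular. Suppose that, for some $K,\rho>0$,*
$$\|\nabla^2f(x)-A\|\le Kr^\rho,\qquad x\in D. \tag{4.1}$$
*Then, with $g=\nabla f$ and $p=\min\{\rho,1\}$, as $x\to x^*$,*
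$$g(x)=A\xi+O(r^{1+p}),\qquad f(x)=f(x^*)+\tfrac12\xi^TA\xi+O(r^{2+p}). \tag{4.2}$$

*Proof.* Apply the mean value inequality on the segment $[x^*,x]$, first to $g(x)-A\xi$ and then to $f(x)-\frac12\xi^TA\xi$. □

From now on, we assume only that $f$ and $g$ are defined near $x^*$ and satisfy (4.2), for some symmetric nonsingular $A$ and some $p\in(0,1]$.

We examine one step from a pair $(x,W)$ with $x\ne x^*$ and $W$ symmetric. We drop the index $k$ and mark the next iterate by $+$. All $O$-estimates are uniform over such pairs in a sufficiently small neighborhood of $(x^*,W^*)$, chosen so that $W$ and $W^{-1}$ are bounded there. The notation $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$.

**Proposition 1.** *Under (4.2),*
$$r^+=O(r),\qquad \|s\|\asymp\|\hat y\|\asymp r,\qquad \hat y=As+O(r^{1+p}). \tag{4.3}$$

*Proof.* Since $A$ is nonsingular and $s=-Hg$, we have $\|s\|\asymp\|g\|\asymp r$. Thus $\xi^+=\xi+s=O(r)$. Subtracting the expansions (4.2) at $x$ from those at $x^+$ gives $y=As+O(r^{1+p})$ and
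$$f^+-f=\tfrac12(\xi^++\xi)^TAs+O(r^{2+p})=\tfrac12(g^++g)^Ts+O(r^{2+p}).$$
Each of $(g^+)^Ts$, $g^Ts$ and $f^+-f$ is $O(r^2)$, so Lemma 1 yields
$$\gamma=3(g^++g)^Ts-6(f^+-f)+O(r^3)=O(r^{2+p}).$$
Therefore $\|\hat y-y\|\le|\gamma|/\|s\|=O(r^{1+p})$. This proves the last estimate in (4.3), and $\|\hat y\|\asymp r$ follows from it. □

The scaling condition on the parameter vector comes from [4]. It requires a constant $\mu\ge0$ and a nonsingular symmetric matrix $M$ such that
$$\frac{\|Mu-M^{-1}a\|}{\|M^{-1}a\|}\le\mu\|a\|^p\qquad\text{for all }(x,W)\text{ near }(x^*,W^*),\ x\ne x^*. \tag{4.4}$$
We write $\|Q\|_M=\|MQM\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

**Proposition 2.** *Assume (4.2) and (4.4). For either update, there are constants $c,L>0$ and a neighborhood $\mathcal N$ of $(x^*,W^*)$ such that every step from $(x,W)\in\mathcal N$ with $x\ne x^*$ is well defined and satisfies*
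$$\|W^+-W^*\|_M^2+c\,(r^+/r)^2\le\|W-W^*\|_M^2+Lr^p. \tag{4.5}$$

*Proof.* Let $E=M(W-W^*)M$, $t=\|M^{-1}a\|$ and $z=M^{-1}a/t$, so that $\|z\|=1$. For either update, (4.3) gives $t\asymp r$ and $b=W^*a+O(r^{1+p})$. Together with (4.4), this shows that
$$\bar u:=Mu/t=z+O(r^p),\qquad \bar d:=Md/t=-Ez+O(r^p).$$
In particular, $u^Ta=t^2\bar u^Tz=t^2(1+O(r^p))\neq0$, so the update is defined. Multiplying (3.1) by $M$ on both sides gives
$$\begin{aligned}
E^+&=E+\frac{\bar d\bar u^T+\bar u\bar d^T}{\bar u^Tz}-\frac{z^T\bar d}{(\bar u^Tz)^2}\,\bar u\bar u^T\\
&=E-Ezz^T-zz^TE+(z^TEz)zz^T+O(r^p)=PEP+O(r^p),
\end{aligned}$$
where $P=I-zz^T$ is an orthogonal projection. By Pythagoras' theorem, $\|PEP\|_F^2\le\|EP\|_F^2=\|E\|_F^2-\|Ez\|^2$. Since $E$ is bounded,
$$\|E^+\|_F^2+\|Ez\|^2\le\|E\|_F^2+O(r^p). \tag{4.6}$$

It remains to identify $Ez$. By $s=-Hg$ and (4.3), the vector $(W-W^*)a$ equals, for the two updates respectively,
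$$(B-A)s=-(g+As),\qquad (H-A^{-1})\hat y=H(g+As)+O(r^{1+p}).$$
Moreover, $g+As=A\xi^++O(r^{1+p})$ by (4.2). Hence
$$Ez=M(W-W^*)a/t=G\xi^+/t+O(r^p),$$
where $G=-MA$ or $G=MHA$. Both $G$ and $G^{-1}$ are bounded, $t\asymp r$, and $r^+=O(r)$. Squaring therefore gives $\|Ez\|^2\ge c\,(r^+/r)^2-O(r^p)$ for some $c>0$. Substitution in (4.6) proves (4.5). □

Define
$$V(x,W)=\|W-W^*\|_M^2+2L\|x-x^*\|^p,\qquad V_k=V(x^k,W^k).$$

**Theorem 1.** *Assume (4.2) and (4.4), and let $\sigma\in(0,1)$. For either update, there is $\delta>0$ with the following property. If $V_0\le\delta$, then Algorithm 1 is well defined, the matrices $W^k$ and $(W^k)^{-1}$ are uniformly bounded, and*
$$r_{k+1}\le\sigma r_k,\qquad \sum_k\Big(\frac{r_{k+1}}{r_k}\Big)^2\le\frac{V_0}{c}, \tag{4.7}$$
*where $k$ ranges over the steps performed. In particular, the iterates either reach $x^*$ or converge to it Q-superlinearly.*

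*Proof.* By decreasing $\sigma$, we may assume $\sigma^p\le\frac12$. Choose $0<\delta\le c\sigma^2$ so that $\{V\le\delta\}\subset\mathcal N$.

Suppose that $V_k\le\delta$ and $x^k\ne x^*$. The right side of (4.5) is at most $V_k\le c\sigma^2$, so $r_{k+1}\le\sigma r_k$. Hence $2Lr_{k+1}^p\le Lr_k^p$. Adding this to (4.5) gives
$$V_{k+1}+c\,(r_{k+1}/r_k)^2\le V_k. \tag{4.8}$$
Thus all iterates remain in $\{V\le\delta\}$, and summing (4.8) proves (4.7). □

This contains the main result of [1] and its counterpart for the $H$-update.

**Theorem 2** ([1, Theorems 2 and 3]). *Let $f$ satisfy the hypotheses of Lemma 2. For either update, suppose that there are $\mu\ge0$ and a nonsingular symmetric $M$ such that*
$$\frac{\|Mu^k-M^{-1}a^k\|}{\|M^{-1}a^k\|}\le\mu\|a^k\|^\rho$$
*whenever $(x^k,W^k)$ lies in a fixed neighborhood of $(x^*,W^*)$ and $a^k\ne0$. Then, for every $x^0$ and symmetric $W^0$ sufficiently close to $x^*$ and $W^*$, the unit-step iteration is well defined and either reaches $x^*$ or converges to it Q-superlinearly.*

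*Proof.* Lemma 2 gives (4.2) with $p=\min\{\rho,1\}$. By (4.3), $\|a\|\le1$ near $(x^*,W^*)$, so (4.4) holds as well. Apply Theorem 1. □

**Remark 3.** The ingredients of Proposition 2 are classical. The inequality for $PEP$ belongs to the technique of [4] and is stated in [9, Lemma 3.3]. The link between $Ez$ and the next error is the idea behind [5]. Absorbing a decaying error into a potential is a standard Lyapunov device.

The simplification comes from two choices. First, we insert the link into the matrix estimate before anything is known about convergence. This removes the separate linear convergence argument, the summation of deterioration terms, the case distinction on $\|W^k-W^*\|_M$ and the final passage through the Dennis–Moré condition. Second, we use $\|s\|\asymp r$ from the outset. Every secant estimate then follows by subtracting two expansions at $x^*$.

**Remark 4.** The argument in [1] uses the bound $(y^k)^Ts^k\le K_2\max\{r_k^\rho,r_{k+1}^\rho\}\|s^k\|^2$, numbered (4.10) there. This bound fails near the origin for $f=\frac12\|x\|^2$, where $(y^k)^Ts^k=\|s^k\|^2$. Proposition 1 supplies the required estimate of $\hat y^k$ without it.

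## 5. Examples and line search

The following consequences are not needed for Theorem 2.

**Example 1 (standard updates).** With $u=a$, condition (4.4) holds for $M=I$ and any symmetric nonsingular $A$. This covers the modified PSB update and its inverse analogue.

Now let $A$ be positive definite. The modified DFP update is the $B$-update with $u=\hat y$, and for it we take $M=A^{-1/2}$. The modified BFGS update is the $H$-update with $u=s$, and for it we take $M=A^{1/2}$. In both cases, (4.3) gives
$$Mu-M^{-1}a=\pm A^{-1/2}(\hat y-As)=O(\|a\|^{1+p}),$$
so (4.4) holds and Theorem 1 applies.

**Example 2 (difference quotients).** Theorem 1 does not require $g=\nabla f$. Suppose that $F(x)=J\xi+O(r^{1+p})$, with $J$ symmetric and nonsingular. Fix $\tau\ne0$ and, as in [1, (2.2)], take
$$f(x)=\tfrac12\|F(x)\|^2,\qquad g(x)=\frac{F(x+\tau F(x))-F(x)}{\tau}.$$
Then $f(x)=\frac12\xi^TJ^2\xi+O(r^{2+p})$ and $g(x)=J^2\xi+O(r^{1+p})$. Thus (4.2) holds with $A=J^2$, and Theorem 1 covers this derivative-free iteration for each update in Example 1.

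**Corollary 1.** *In the setting of Theorem 1, $r_k\le\big(V_0/(ck)\big)^{k/2}r_0$ for every iterate with $k\ge1$.*

*Proof.* Apply the arithmetic–geometric mean inequality to the first $k$ terms of the sum in (4.7). □

Rates of this form are known for the classical methods [6, 9, 10, 12].

**Corollary 2.** *In the setting of Theorem 1, let $A$ be positive definite, $0<\alpha<\frac12$ and $\alpha<\beta<1$. If $V_0$ is small enough, every unit step satisfies the strong Wolfe conditions*
$$f^+\le f+\alpha g^Ts,\qquad |(g^+)^Ts|\le\beta|g^Ts|.$$
*A strong Wolfe search that tries the unit step first therefore produces the iterates of Algorithm 1.*

*Proof.* Put $m=\xi^TA\xi\asymp r^2$ and $\eta=r^+/r+r^p$. By (4.8), $\eta\le(V_0/c)^{1/2}+V_0/(2L)$ at every step. From $s=\xi^+-\xi$ and (4.2),
$$g^Ts=m\,(-1+O(\eta)),\qquad f^+-f=m\,\big(-\tfrac12+O(\eta)\big),\qquad (g^+)^Ts=m\,O(\eta).$$
Since $\alpha<\frac12$ and $\beta>0$, both conditions hold once $V_0$ is small enough. □

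## 6. Conclusions

Under the hypotheses of [1], the local Q-superlinear convergence of both modified rank-two updates with unit steps follows from the one-step inequality (4.5). The proof uses Taylor expansions at the solution, Pythagoras' theorem and one telescoping sum. It also gives square-summable error quotients and, when the Hessian at the solution is positive definite, acceptance of every unit step from a sufficiently close start.

## References

1. W. Zhang, T. Guo, J. Wu, Z. Ruan, S. Qiu, A modified BFGS quasi-Newton method with Wolfe line search for unconstrained optimization, *AIMS Mathematics*, **11** (2026), 767–784.
2. J. Z. Zhang, N. Y. Deng, L. H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, *J. Optim. Theory Appl.*, **102** (1999), 147–167.
3. H. Yabe, H. Ogasawara, M. Yoshino, Local and superlinear convergence of quasi-Newton methods based on modified secant conditions, *J. Comput. Appl. Math.*, **205** (2007), 617–632.
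4. C. G. Broyden, J. E. Dennis, J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.*, **12** (1973), 223–245.
5. J. E. Dennis, J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.*, **28** (1974), 549–560.
6. C. G. Broyden, The convergence of single-rank quasi-Newton methods, *Math. Comp.*, **24** (1970), 365–382.
7. A. Griewank, Broyden updating, the good and the bad!, *Doc. Math.*, Extra Volume: Optimization Stories (2012), 301–315.
8. J. M. Martínez, Local convergence theory of inexact Newton methods based on structured least change updates, *Math. Comp.*, **55** (1990), 143–167.
9. Q. Jin, A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, arXiv:2003.13607.
10. D. Lin, H. Ye, Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974.
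11. R. H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 727–739.
12. A. Rodomanov, Y. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, arXiv:2003.09174.
13. N. T. An, Secant acceleration of DC iterations, arXiv:2612.00895.
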